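# The BFGS method with exact line searches can fail for every objective function in an open set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a coercive polynomial of degree six in three variables with the following property. If a smooth function is $C^2$-close to it on a certain ball and is at least 1 outside the ball, then there are an initial point and an initial matrix for which the BFGS method, with global minimization along the search lines, keeps the gradients away from zero. We also prove that this cannot happen in two variables when the objective function is $C^1$ and the initial level set is bounded.

## 1. Introduction

The BFGS method starts from a point $x_0$ and a positive definite matrix $B_0$ and iterates according to

$$B_ks_k=-\alpha_kg_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},\tag{1}$$

where $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We call the line search *exact* if $x_{k+1}$ is a global minimizer of $f$ on the search ray. We say that the method *fails* if it runs forever and $\inf_k\|g_k\|>0$.

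Powell [9] found a failing run in two variables, in which the line search selects a convenient local minimizer, and Dai [1] found one for Wolfe searches. Mascarenhas [5] showed that exact searches do not prevent failure. His iterates approach the vertices of an octagon in $\mathbb R^3$, on a $C^\infty$ function that is unbounded below, and satisfy an Armijo condition with constant about $0.034$. Later examples added unit steps and convexity along the search lines. Dai [2] used a polynomial in four variables, again unbounded below, and Mascarenhas [7], continuing [6], used a non-polynomial function of nine variables with bounded level sets. Recently Diao [3] treated all Wolfe constants in the plane, with first local minimizers and iterates that go to infinity.

In these works the function is interpolated to fit a prescribed sequence, and the fit depends on coincidences. For instance, [5] needs a plane that touches a level surface at eight points, although the plane and the level offer only four parameters. One could therefore hope that, after a small generic perturbation of the objective function, the method with exact searches works from every start. We show that this is false. To our knowledge, this is the first example of failure with exact searches that persists under all small perturbations of the function.

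Let $\phi=(1+\sqrt5)/2$, write the points of $\mathbb R^3$ as $(p,w,z)$ and consider the coercive polynomial

$$f_*(p,w,z)=p^2(p^2-1)^2+\frac{C+(1-C)p^2}{2\phi}\,w^2+\big(A+(1-A)p^2\big)z+w^6+z^6.\tag{2}$$

**Theorem 1.** *There are numbers $A$ and $C$, a closed ball $\Omega$ outside which $f_*\ge2$, and $\epsilon_*>0$ with the following property. Let $f\in C^\infty(\mathbb R^3)$ satisfy*

$$\|f-f_*\|_{C^2(\Omega)}<\epsilon_*\qquad\text{and}\qquad f\ge1\ \text{ outside }\Omega.\tag{3}$$

*Then there are $x_0$, with $\{f\le f(x_0)\}\subset\Omega$, and a positive definite $B_0$ such that the BFGS method with exact line searches satisfies, for all $k$:*

*(i) $x_{k+1}$ is the only global minimizer of $f$ on the whole line through $x_k$ and $x_{k+1}$;*

*(ii) $f(x_{k+1})\le f(x_k)+0.15\,s_k^Tg_k$;*

*(iii) $\|g_k\|\ge1/2$.*

Every polynomial of degree at most six whose coefficients are close enough to those of $f_*$ is coercive and satisfies (3). Thus the coercive sextics that admit a failing run have non-empty interior. By Dixon's theorem [4], the members of the Broyden class that keep their matrices positive definite produce the same iterates under (i), so they fail too.

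The second result shows that the dimension cannot be reduced.

**Theorem 2.** *Let $f\in C^1(\mathbb R^2)$ and suppose that $\{f\le f(x_0)\}$ is bounded. For every positive definite $B_0$, the BFGS method with exact line searches either reaches a stationary point or satisfies $\liminf\|g_k\|=0$.*

The closest earlier result is due to Powell [10]. He proved this conclusion for $C^2$ functions of two variables with bounded level sets when each search stops at the *first local* minimizer. Global minimization may jump over local minimizers and needs a different argument.

The iterates in Theorem 1 approach three collinear points, in the order left, middle, right, middle. These points lie on one level surface and have the same tangent plane. This amounts to nine equations. The line, the three points on it, the plane through it and the level provide nine unknowns, and this is why the configuration survives perturbations. Collinear limit points already occur in [1, 9], and we take from [5, 6, 7] the idea of iterates that repeat themselves up to a diagonal scaling. Unlike these works, we cannot adapt the function to the iterates. We must find the iterates for each given function.

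We now describe the limit problem that governs the iterates, and postpone all proofs. Its *data* are three sequences $p_k,a_k,c_k$ of period 4, with $p_0<p_1<p_2$ and $(p_3,a_3,c_3)=(p_1,a_1,c_1)$. On the plane $p=p_k$ we place the function

$$V_k(w,z)=\tfrac12c_kw^2+a_kz.$$

A *cycle* for these data consists of a number $\lambda\in(0,1)$, points $x_k=(p_k,X_k)$, vectors $g_k\in\mathbb R^3$ and positive definite matrices $B_k$ with the following properties.

- **(a)** Equations (1) hold with $\alpha_k>0$, we have $s_k^Tg_{k+1}=0$, and the last two entries of $g_k$ equal $\nabla V_k(X_k)$.
- **(b)** With $T=\operatorname{diag}(1,\lambda,\lambda^2)$,
$$x_{k+4}=Tx_k,\qquad g_{k+4}=\lambda^2T^{-1}g_k,\qquad B_{k+4}=\lambda^2T^{-1}B_kT^{-1}.$$
- **(c)** The values $v_k=V_k(X_k)$ satisfy $v_{k+1}<v_k+0.15\,s_k^Tg_k$. The line through $x_k$ and $x_{k+1}$ meets the third plane at a point where the function of that plane exceeds $v_{k+1}$.

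The data that correspond to (2) are, for $k=0,1,2$,

$$(p_k)=(-1,0,1),\qquad(a_k)=(1,A,1),\qquad(c_k)=(1,C,1)/\phi.\tag{4}$$

**Theorem 3.** *There are $A\ne C$, as close to $\phi^2$ as we wish, such that all data in some neighborhood of (4) have a cycle.*

The next theorem turns a cycle into a run of the method.

**Theorem 4.** *Let $f\in C^\infty(\mathbb R^3)$ satisfy $\liminf_{\|x\|\to\infty}f(x)>0$. Suppose that $f$ is positive on the $p$ axis except at three points $(p_k,0,0)$, $p_0<p_1<p_2$, where*

$$f=f_p=f_w=0\qquad\text{and}\qquad f_{pp}>0.$$

*Let $a_k$ and $c_k$ be the values of $f_z$ and $f_{ww}-f_{pw}^2/f_{pp}$ at these points. If these data have a cycle, then the BFGS method has a run on $f$ that satisfies (i) and (ii) and for which $x_k-(p_k,0,0)\to0$.*

Theorem 1 has limits. The initial data depend on $f$, and we claim no stability with respect to them or to rounding errors. The numbers $A$ and $C$ come from the implicit function theorem and are not given in closed form. We do not obtain the unit steps or the convexity along search lines of [2, 7], and we prove persistence only in three variables.

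Section 2 proves Theorem 3, Section 3 proves Theorems 4 and 1, and Section 4 proves Theorem 2.

## 2. Algebra

We reduce (a) and (b) to eight scalar equations. We solve them explicitly in a borderline case with $\lambda=1$, show that this solution is regular, and then move the data so that $\lambda<1$ and (c) holds.

**Proof of Theorem 3.**

*Step 1. The equations.* Let $\sigma_k=p_{k+1}-p_k$. The unknowns are $\lambda>0$ and two sequences of nonzero numbers, indexed by $\mathbb Z$, with

$$\eta_{k+4}=\lambda^2\eta_k,\qquad\delta_{k+4}=\lambda\delta_k.$$

These are nine real unknowns. Define

$$t_k=\frac{\eta_k}{\eta_{k-1}},\qquad\theta_k=1-\frac1{t_k},\qquad F_k=-\frac{a_{k+1}\delta_{k+1}}{a_{k-1}\delta_k},\qquad\psi_k=\frac{a_{k+1}+(a_k-a_{k-1})F_k}{a_k},$$

$$\omega_k=\psi_k-\frac{F_k}{t_k},\qquad R_{k+1}=\frac{\sigma_{k-1}}{\sigma_k}\,\frac{F_k(1-\omega_k\theta_{k+1})}{\psi_k},\qquad d_k=\frac{\eta_k}{\delta_k}\Big(\frac{\theta_k}{a_{k-1}}-\frac1{a_k}\Big).$$

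Let $k'$ be the time of the next visit to the plane $p=p_k$, so that $k'=k+4$ for even $k$ and $k'=k+2$ for odd $k$. The equations are

$$R_k\psi_k(1-\psi_k\theta_{k+1})+\omega_k(1-\omega_k\theta_{k+1})=0,\tag{5}$$

$$a_k\sum_{j=k+1}^{k'}\delta_j=c_k\sum_{j=k+1}^{k'}(p_k-p_j)d_j.\tag{6}$$

It is enough to impose them for $k=0,1,2,3$.

*Step 2. A solution with $\lambda<1$, $R_k>0$ and $\tau_k:=\sigma_k\eta_k>0$ yields (a) and (b).* Put

$$\nu_k=\sum_{j>k}\delta_j,\qquad G_k=a_k(\nu_k,1)^T,\qquad b_k=G_{k+1}-G_k.$$

The vectors $G_{k-1}$ and $G_k$ are independent because $\delta_k\neq0$. The definitions of $F_k$ and $\psi_k$ say that

$$G_{k+1}=\psi_kG_k-F_kb_{k-1}.\tag{7}$$

Define $D_k\in\mathbb R^2$ by the first two equations below. The third one then follows from (7):

$$D_k^TG_{k-1}=\eta_k-\eta_{k-1},\qquad D_k^TG_k=\eta_k,\qquad D_k^TG_{k+1}=\eta_k\omega_k.\tag{8}$$

The first entry of $D_k$ is $d_k$. Moreover, $G_{k+4}=\operatorname{diag}(\lambda,1)G_k$ and $D_{k+4}=\operatorname{diag}(\lambda,\lambda^2)D_k$. We can therefore set

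$$\mu_k=\sum_{j>k}D_j,\qquad X_k=\sum_{j>k}(p_k-p_j)D_j,\qquad g_k=(-\mu_{k-1}^TG_k,\ G_k).$$

Then $s_k=\sigma_k(1,\mu_k)$, and (8) gives

$$s_k^Tg_{k+1}=0,\qquad s_k^Tg_k=s_k^Tg_{k-1}=-\tau_k.\tag{9}$$

Adding (6) over $k,k',k'',\dots$ shows that $a_k\nu_k$ equals $c_k$ times the first entry of $X_k$. This means that $G_k=\nabla V_k(X_k)$.

To build the matrices, let $n_k=G_{k-1}-\theta_kG_k$. This vector is nonzero and orthogonal to $D_k$, whereas $D_k^Tb_{k-1}=\eta_{k-1}\ne0$. Hence

$$M_k=\frac{b_{k-1}b_{k-1}^T}{\tau_{k-1}}+\frac{n_kn_k^T}{R_k\tau_{k-1}}$$

is positive definite. In the inner product $\langle u,u'\rangle=u^TM_k^{-1}u'$, the vectors $b_{k-1}$ and $n_k$ are orthogonal, with squared norms $\tau_{k-1}$ and $R_k\tau_{k-1}$. From $G_k=t_k(n_k+b_{k-1})$ and (7) we get

$$G_{k+1}=t_k(\psi_kn_k+\omega_kb_{k-1}),$$
$$n_{k+1}=t_k\big((1-\psi_k\theta_{k+1})n_k+(1-\omega_k\theta_{k+1})b_{k-1}\big).$$

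Thus (5) states that $\langle G_{k+1},n_{k+1}\rangle=0$. Using this and (7),

$$\langle n_{k+1},n_{k+1}\rangle=\langle n_{k+1},G_k\rangle=\frac{F_k}{\psi_k}\langle n_{k+1},b_{k-1}\rangle=R_{k+1}\tau_k.$$

Expanding $M_k$ in the orthogonal basis $G_{k+1},n_{k+1}$ we obtain

$$M_k=e_{k+1}G_{k+1}G_{k+1}^T+\frac{n_{k+1}n_{k+1}^T}{R_{k+1}\tau_k},\qquad e_{k+1}=\frac1{\langle G_{k+1},G_{k+1}\rangle}>0.\tag{10}$$

The $2\times3$ matrix $\Pi_k=(-\mu_k\ \ I)$ has kernel spanned by $s_k$, and $s_k^Ty_k=\tau_k>0$. Therefore

$$B_{k+1}:=\Pi_k^TM_k\Pi_k+\frac{y_ky_k^T}{\tau_k}\tag{11}$$

is positive definite. We have $\Pi_k^TG_{k+1}=g_{k+1}$ by definition, $\Pi_k^Tn_{k+1}=\Pi_{k+1}^Tn_{k+1}$ because $D_{k+1}^Tn_{k+1}=0$, and $y_k=\Pi_{k+1}^Tb_k$ because $s_{k+1}^Ty_k=0$. Substituting (10) in (11) and lowering the index gives

$$B_k=e_kg_kg_k^T+\Pi_k^TM_k\Pi_k.$$

Hence $B_ks_k=-e_k\tau_kg_k$. The BFGS update removes the term $e_kg_kg_k^T$ and adds $y_ky_k^T/\tau_k$, and so it produces (11). This proves (a). Property (b) follows from the scaling of $G_k$, $D_k$ and $\tau_k$.

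*Step 3. A borderline solution.* Take the data (4) with $A=C=\phi^2$. Let $\lambda=1$, $\eta_{k+2}=-\eta_k$, $\delta_{k+2}=\delta_k$, and

| $k$ | $\eta_k$ | $\delta_k$ | $t_k$ | $\theta_k$ | $F_k$ | $\psi_k$ | $\omega_k$ | $R_k$ | $d_k$ |
|---|---|---|---|---|---|---|---|---|---|
| 0 | $1$ | $-\phi^{-2}$ | $-\phi$ | $\phi$ | $\phi^2$ | $-\phi$ | $0$ | $\phi^{-1}$ | $1$ |
| 1 | $\phi^{-1}$ | $1$ | $\phi^{-1}$ | $-\phi^{-1}$ | $\phi^{-2}$ | $\phi^{-1}$ | $0$ | $\phi$ | $-\phi^{-1}$ |

The columns after $\delta_k$ follow from $\phi^2=\phi+1$. They have period 2, except that $d_{k+2}=-d_k$. Equation (5) holds because $\omega_k=0$ and $\psi_k\theta_{k+1}=1$. Both sides of (6) equal $2/\phi$ for even $k$ and $\phi$ for odd $k$. Also $R_k>0$ and $\tau_k>0$. The condition $\omega_k=0$ corresponds to the relation $s_{k-1}^Tg_{k+1}=0$ on which [5] is built.

*Step 4. This solution is regular.* The equations are invariant under the scaling $(\eta,\delta)\mapsto(\gamma^2\eta,\gamma\delta)$. For data of the form (4) they are also invariant under the shift $(\eta_k,\delta_k)\mapsto(-\eta_{k+2},\delta_{k+2})$, which fixes the solution of Step 3. We show that, for fixed data, the scaling direction spans the kernel of the linearized equations.

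We write $\dot u$ for the first variation of $u$, and $\hat u=\dot u/u$. For later use we let $A$ and $C$ vary too. At the solution of Step 3,

$$\hat F_k=\hat\delta_{k+1}-\hat\delta_k,\qquad\dot\theta_k=\hat t_k/t_k,\qquad\dot\omega_k=\dot\psi_k-\psi_k(\hat F_k-\hat t_k),$$

$$\dot\psi_k=-\phi^3(\hat F_k+\hat A)\ \ (k\text{ even}),\qquad\dot\psi_k=\phi^{-3}(\hat F_k-\hat A)\ \ (k\text{ odd}).\tag{12}$$

Since $R_k\psi_k=(-1)^{k+1}$, the linearization of (5) is $\dot\omega_k+(-1)^k(\hat\psi_k+\psi_k\dot\theta_{k+1})=0$. This simplifies to

$$\hat t_k+\phi\hat t_{k+1}+\hat A=0\ \ (k\text{ even}),\qquad2\hat F_k=\phi\hat t_k+\hat t_{k+1}+\phi^{-2}\hat A\ \ (k\text{ odd}).\tag{13}$$

The sequences $\hat\eta_k-k\hat\lambda/2$ and $\hat\delta_k-k\hat\lambda/4$ have period 4. So every variation is the sum of an *alternating* one, with $\hat\lambda=0$, $\hat\eta_{k+2}=-\hat\eta_k$ and $\hat\delta_{k+2}=-\hat\delta_k$, and a *symmetric* one, tangent to the family

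$$\eta_{k+2}=-\Lambda^2\eta_k,\qquad\delta_{k+2}=\Lambda\delta_k,\qquad\lambda=\Lambda^2.\tag{14}$$

A variation minus its shift equals twice its alternating part plus a multiple of the scaling direction. Hence both parts of an element of the kernel lie in the kernel, and we can treat them separately.

Consider an alternating element of the kernel and let $u=\hat t_1$. Equations (13) give $\hat t_2=\phi u$ and $\hat\delta_2=\hat\delta_1+\phi u$. Consequently $\hat\eta_2=\phi^2u/2$ and $\hat\eta_1=-u/(2\phi)$, and

$$\hat d_1=\hat\eta_1-\hat\delta_1-\phi\hat t_1=-\hat\delta_1-\Big(\phi+\frac1{2\phi}\Big)u,$$
$$\hat d_2=\hat\eta_2-\hat\delta_2+\frac{\hat t_2}\phi=-\hat\delta_1+\Big(1-\frac1{2\phi}\Big)u.$$

For $k=0$, the linearization of (6) is $\hat d_1/\phi+\hat d_2=0$, that is, $\phi\hat\delta_1+u/2=0$. It follows that $\hat d_2=u$. For $k=1$, it is $-\hat\delta_2/\phi-\phi\hat\delta_1=\hat d_2$, which becomes $\sqrt5\,u/(2\phi)=2u$. Thus $u=0$ and the variation vanishes.

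On the family (14), equations (6) read

$$(1+\Lambda)(\delta_1+\delta_2)=-\frac{2d_2+(1-\Lambda)d_1}\phi,\qquad A(\delta_2+\Lambda\delta_1)=-\frac{Cd_2}\phi.$$

Their quotient is

$$\frac CA=\Big(1-\frac{(1-\Lambda)\delta_1}{\delta_1+\delta_2}\Big)\Big(1+\frac{(1-\Lambda)(d_1+d_2)}{(1+\Lambda)d_2}\Big)=1-(1-\Lambda)\kappa,\tag{15}$$

where $\kappa$ is smooth and equals $\phi/2$ at the solution of Step 3. A symmetric solution of the linearized equations with $\hat C=\hat A$ therefore has $\hat\Lambda=0$. Then $\hat t_2=\hat t_0=-\hat t_1$ and $\hat F_2=-\hat F_1$, and (13) gives

$$\hat A=-\frac{\hat t_1}\phi,\qquad\hat F_1=\frac{\hat t_1}{2\phi^2}.\tag{16}$$

If $\hat A=\hat C=0$, it follows that $\hat\eta_k$ and $\hat\delta_k$ are constant, and (6) gives $\hat\eta_k=2\hat\delta_k$. This is the scaling direction, as claimed.

We normalize by $\eta_0=1$, which leaves eight equations in eight unknowns with a nonsingular Jacobian. By the implicit function theorem, all data near those of Step 3, symmetric or not, have a locally unique solution, and it depends smoothly on the data. For data of the form (4), uniqueness and the shift invariance imply that this solution satisfies (14).

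*Step 5. The inequalities.* Consider data (4) with $(A,C)$ near $(\phi^2,\phi^2)$. By (15), $\Lambda=1$ exactly when $C=A$, and the differential of $\Lambda(A,C)$ does not vanish. When $\Lambda<1$, Step 2 applies and $v_{k+2}=\lambda v_k$. Since $V_k$ is quadratic,

$$v_k-v_{k'}=\tfrac12(G_k+G_{k'})^T(X_k-X_{k'}).$$

We have $X_1-X_3=-D_2$ and $X_0-X_4=-D_1-2D_2-D_3$, and also

$$\tfrac12(G_0+G_4)=G_2+\tfrac12(1-\Lambda)(\delta_1+\delta_2)(1,0)^T.$$

Therefore (8) gives

$$(1-\lambda)v_1=S_1:=\tfrac12(\lambda+t_1+\lambda\omega_2),$$
$$(1-\lambda^2)v_0=S_0:=\lambda(1+t_1)-t_1\omega_1-\tfrac12(1-\Lambda)(\delta_1+\delta_2)(d_1+2d_2+d_3).$$

The expressions $S_0$ and $S_1$ are smooth in a full neighborhood of $(\phi^2,\phi^2)$. So is

$$\Gamma=(1+\lambda)S_1-\lambda S_0,$$

which equals $(1-\lambda^2)(v_1-v_2)$ when $\Lambda<1$. On the line $C=A$ we have $\Gamma=\omega_2+t_1\omega_1$, and this vanishes at $(\phi^2,\phi^2)$. For the variation along this line, (12) and (16) give

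$$\dot\omega_1=\frac\phi2(\phi^{-3}+\phi^{-1})\,\hat t_1,\qquad\dot\omega_2=\frac\phi2(\phi^3+\phi)\,\hat t_1,\qquad\hat t_1=-\phi\hat A.$$

Thus $\dot\Gamma\ne0$, and $(\Lambda,\Gamma)$ are local coordinates in the $(A,C)$ plane. For each $\Lambda<1$ close to 1 we choose $(A,C)$ with $\Gamma=(1-\lambda^2)/10$. Then $A\neq C$ and, as $\Lambda\to1$,

$$v_1-v_2=\frac1{10},\qquad v_0-v_2=\frac{S_0}{1+\lambda}\to\frac\phi2,\qquad\tau_0=1,\qquad\tau_1\to\frac1\phi.$$

By symmetry, it is enough to check (c) for $k=0$ and $k=1$. The Armijo inequalities hold for $\Lambda$ near 1 because $\phi/2-0.1>0.15$ and $0.1>0.15/\phi$.

The line through $x_0$ and $x_1$ meets the plane $p=1$ at $(1,X_2+D_1)$, and

$$V_2(X_2+D_1)-v_1=v_2-v_1+t_1\omega_1+\frac{d_1^2}{2\phi}\ \to\ -\frac1{10}+\frac1{2\phi^3}>0.01.$$

The line through $x_1$ and $x_2$ meets the plane $p=-1$ at $(-1,X_0+D_1)$, and

$$V_0(X_0+D_1)-v_2=v_0-v_2+t_1-1+\frac{d_1^2}{2\phi}\ \to\ \frac\phi2-\frac1{\phi^2}+\frac1{2\phi^3}>0.5.$$

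We now fix $\Lambda<1$ so close to 1 that these inequalities hold. Near the resulting data, the solution of Step 4 and the sequences of Step 2 depend continuously on the data. The conditions $\lambda<1$, $R_k>0$, $\tau_k>0$ and (c) amount to finitely many strict inequalities, so they persist. This proves Theorem 3. ∎

## 3. Estimates

We first show that a cycle is a fixed point of a rescaled BFGS iteration, and that some true runs converge to it. We then check that every function satisfying (3) meets the hypotheses of Theorem 4 in suitable coordinates.

**Proof of Theorem 4.** For $\varepsilon>0$ let

$$f_\varepsilon(p,w,z)=\varepsilon^{-2}f(p,\varepsilon w,\varepsilon^2z).$$

The BFGS method and properties (i) and (ii) are invariant under affine changes of variables and under multiplication of the function by a positive constant. Thus runs on $f_\varepsilon$ correspond to runs on $f$.

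*The line search.* Since $f=f_p=f_w=0$ at $(p_i,0,0)$, Taylor's formula shows that

$$\Phi_i(\varepsilon,\xi,w,z)=f_\varepsilon(p_i+\varepsilon\xi,w,z)$$

extends smoothly across $\varepsilon=0$, with

$$\Phi_i(0,\xi,w,z)=\tfrac12f_{pp}\xi^2+f_{pw}\xi w+\tfrac12f_{ww}w^2+a_iz.$$

This quadratic has a nondegenerate minimum in $\xi$, equal to $V_i(w,z)$.

Consider a line $p\mapsto(p,\ell(p))$, where $\ell$ is affine with slope $\mu\in\mathbb R^2$ and ranges over a bounded set. For small $|\varepsilon|$, the implicit function theorem gives a critical point of

$$\xi\mapsto\Phi_i\big(\varepsilon,\xi,\ell(p_i+\varepsilon\xi)\big)$$

that depends smoothly on $(\varepsilon,\ell)$. Let $x^+$ be the corresponding point of the line, let $G=\nabla_{w,z}\Phi_i$ there, and put $g^+=(-\mu^TG,G)$. The point $x^+$, the vector $g^+$ and the critical value are smooth in $(\varepsilon,\ell)$.

For $\varepsilon>0$, the point $x^+$ is critical for $f_\varepsilon$ along the line, and so $g^+=\nabla f_\varepsilon(x^+)$. For $\varepsilon=0$ we have $x^+=(p_i,\ell(p_i))$ and $G=\nabla V_i(\ell(p_i))$, and the critical value is $V_i(\ell(p_i))$.

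The hypotheses on $f$ provide disjoint intervals around $p_0,p_1,p_2$ and a number $m>0$ such that, on every line close enough to the $p$ axis, $f$ is strictly convex over each interval and at least $m$ elsewhere. In the original coordinates our line tends to the $p$ axis as $\varepsilon\to0$, and the three critical values of $f$ are $O(\varepsilon^2)$. Hence, for small $\varepsilon>0$, the minimum over the whole line is attained, and only at points among the three just constructed.

*The return map.* We regard the entries of $Z=(x,g,B)$, with $B$ symmetric, as independent variables. For $Z$ near the term $(x_k,g_k,B_k)$ of the cycle, define one step as follows. Take the line through $x$ with direction $-B^{-1}g$. Compute $x^+$ and $g^+$ as above, with $i=k+1$. Then update $B$ by (1), with $s=x^+-x$ and $y=g^+-g$.

This step is smooth in $(\varepsilon,Z)$. By (a), it reproduces the cycle when $\varepsilon=0$. Near the cycle the step lengths are positive and the matrices are positive definite.

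Let $\Psi(\varepsilon,Z)$ be the result of the steps $k=0,1,2,3$ followed by the rescaling

$$(x,g,B)\mapsto(T^{-1}x,\ \lambda^{-2}Tg,\ \lambda^{-2}TBT).$$

Since $f_{\lambda\varepsilon}(x)=\lambda^{-2}f_\varepsilon(Tx)$, this rescaling converts a state of the method for $f_\varepsilon$ into the equivalent state for $f_{\lambda\varepsilon}$. By (b), the initial term $Z^*$ of the cycle satisfies $\Psi(0,Z^*)=Z^*$. We claim that for small $\varepsilon>0$ there is a sequence with

$$Z_{j+1}=\Psi(\lambda^j\varepsilon,Z_j)\quad(j\ge0),\qquad Z_j\to Z^*.\tag{17}$$

We use Perron's method [8]. Let $L=\partial_Z\Psi(0,Z^*)$, and choose $\gamma\in(\lambda,1)$ different from the moduli of the eigenvalues of $L$. Let $E^-$ and $E^+$ be the spectral projections for the eigenvalues of modulus below and above $\gamma$. The formula

$$U_j=\sum_{0\le i<j}L^{j-1-i}E^-N_i-\sum_{i\ge j}L^{j-1-i}E^+N_i,\tag{18}$$

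in which negative powers are taken on the range of $E^+$, solves $U_{j+1}=LU_j+N_j$. It defines a bounded operator $(N_j)\mapsto(U_j)$, of norm at most $K$ say, on the sequences with finite norm $\sup_j\gamma^{-j}\|U_j\|$.

Put $N(\varepsilon,U)=\Psi(\varepsilon,Z^*+U)-Z^*-LU$. Near the origin we have $\|N(\varepsilon,0)\|\le K'|\varepsilon|$ for some $K'$, and $N$ has Lipschitz constant at most $1/(2K)$ in $U$. As $\lambda<\gamma$, substituting $N_i=N(\lambda^i\varepsilon,U_i)$ in (18) gives a contraction of the ball of radius $2KK'\varepsilon$ when $\varepsilon$ is small. Its fixed point yields (17), with $Z_j=Z^*+U_j$.

*The run.* After the first step, the vector $g$ is the true gradient, so (17) describes a run of (1) on $f$. The rescaled points, gradients, search lines and critical values converge to those of the cycle. By (c), on each line of the cycle the prescribed value $v_{k+1}$ is strictly smaller than the values on the other two planes, and the Armijo inequality is strict. Thus (i) and (ii) hold once we discard finitely many blocks of four steps. In the original coordinates, $x_k-(p_k,0,0)\to0$ because $\lambda^j\varepsilon\to0$. ∎

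**Proof of Theorem 1.** Take $A$ and $C$ from Theorem 3, with $A>1$. Let $\Omega$ be a closed ball centered at the origin, of radius at least 2, outside which $f_*\ge2$. Given $f$ satisfying (3), we look for a line

$$q(p)=(p,\ w_0+w_1p,\ z_0+z_1p)$$

and numbers $p_0,p_1,p_2,\zeta,\bar f$ such that, at each of the three points $q(p_i)$,

$$f=\bar f,\qquad f_p+w_1f_w+z_1f_z=0,\qquad f_w+\zeta f_z=0.\tag{19}$$

For $f=f_*$ these nine equations are solved by $(p_i)=(-1,0,1)$, with the other six unknowns equal to zero. With the data (4), their linearization at this solution is

$$a_i(\dot z_0+p_i\dot z_1)=\dot{\bar f},$$
$$f_{pp}\dot p_i+f_{pz}(\dot z_0+p_i\dot z_1)+a_i\dot z_1=0,$$
$$c_i(\dot w_0+p_i\dot w_1)+a_i\dot\zeta=0.$$

The first group forces $\dot z_0=\dot z_1=\dot{\bar f}=0$ because $A\ne1$. The second then forces $\dot p_i=0$ because $f_{pp}>0$. The third forces $\dot w_0=\dot w_1=\dot\zeta=0$ because $A\ne C$. So the solution is nondegenerate. A $C^2$-small change of $f$ is a $C^1$-small change of the system (19). Hence (19) has a solution for small $\epsilon_*$, and it tends to the one above as $\epsilon_*\to0$, uniformly in $f$.

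Define

$$\tilde f(p,w,z)=f\big(q(p)+(0,w,z+\zeta w)\big)-\bar f.$$

By (19), $\tilde f=\tilde f_p=\tilde f_w=0$ at the points $(p_i,0,0)$. While $q(p)\in\Omega$, the function $\tilde f(p,0,0)$ is $C^2$-close to $p^2(p^2-1)^2$. It therefore has positive second derivative near the $p_i$ and is positive except at these points. At all points whose image lies outside $\Omega$ we have $\tilde f\ge1-\bar f>1/2$. Finally, the data of $\tilde f$ are close to (4), so they have a cycle by Theorem 3.

Theorem 4 now gives a run on $\tilde f$, and hence on $f$, that satisfies (i) and (ii) and approaches the points $q(p_i)$. At these points $f=\bar f<1/2$, and $\nabla f$ is close to $(0,0,1)$ or $(0,0,A)$. After discarding finitely many steps we have (iii) and $f(x_0)<1$. The last inequality places the initial level set inside $\Omega$. ∎

## 4. Two variables

In this section symbols are defined afresh. The proof uses only global minimization on the search rays and the relations

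$$s_k^Tg_k<0,\qquad s_k^Tg_{k+1}=0,\qquad s_{k+1}^Ty_k=0.\tag{20}$$

The last one follows from the second and $B_{k+1}s_k=y_k$. As in Powell's analyses [9, 10], these relations determine the search directions in the plane.

**Proof of Theorem 2.** Suppose that the method fails. The iterates are bounded, and $f(x_k)$ decreases to a limit $\bar f$. Let $L_k$ be the line through $x_k$ and $x_{k+1}$. The sine of the angle between $L_{k-1}$ and $L_k$ is

$$\beta_k=\frac{|s_k^Tg_k|}{\|s_k\|\,\|g_k\|}>0.$$

The gradient is uniformly continuous near the initial level set and $\inf\|g_k\|>0$. So, if $\beta_k\ge\beta>0$, the exact search reduces $f$ by at least a positive amount that depends only on $\beta$. Hence $\beta_k\to0$, and there are infinitely many $K$ such that $\beta_{K+j}\le\beta_K$ for all $j\ge0$.

*A limit sequence.* By a diagonal argument, we let $K\to\infty$ through such indices so that $L_K$ converges to a line and $x_{K+j}$ converges for every $j\ge0$. We choose Euclidean coordinates $(p,z)$ in which the limit line is $z=0$. Since $\beta_k\to0$, each $L_{K+j}$ with $j\ge-1$ converges to this line too. For large $K$ it is the graph of an affine function $\ell_j^K$ with slope $m_j^K$. For $j\ge0$ we write

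$$x_{K+j}=(p_j^K,z_j^K)\to(p_j,0),\qquad g_{K+j}=a_j^K(-m_{j-1}^K,1)\to(0,a_j).$$

Then $f(p_j,0)=\bar f$, and the $a_j$ are bounded and nonzero. Along a further subsequence,

$$\frac{m_j^K-m_{j-1}^K}{\beta_K}\to\delta_j,\qquad|\delta_j|\le|\delta_0|=1.\tag{21}$$

The last relation in (20) reads $a_{j+1}^K(m_{j+1}^K-m_j^K)=a_j^K(m_{j+1}^K-m_{j-1}^K)$. In the limit,

$$(a_{j+1}-a_j)\,\delta_{j+1}=a_j\delta_j.\tag{22}$$

By induction, $\delta_j\ne0$ and $a_{j+1}\ne a_j$. As $a_j=f_z(p_j,0)$, we also have $p_{j+1}\ne p_j$. The first relation in (20) then gives

$$a_j\delta_j(p_{j+1}-p_j)<0.\tag{23}$$

Let $\mathcal R_j$ be the ray of the $p$ axis that starts at $p_j$ and passes through $p_{j+1}$. It is the limit of the search rays of index $K+j$. Each index $j\ge1$ is of one of three types:

- a *turn*, if $a_{j-1}/a_j>1$;
- a *rise*, if $0<a_{j-1}/a_j<1$;
- a *crossing*, if $a_{j-1}/a_j<0$.

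By (22) and (23), the rays $\mathcal R_{j-1}$ and $\mathcal R_j$ have opposite directions exactly when $j$ is a turn, and in that case $\delta_j/\delta_{j-1}<-1$.

*Claim 1. A rise $j\ge2$ is not followed by a turn.*

Suppose that it is. After reflecting the coordinates if necessary, $p_{j-1}<p_j<p_{j+1}$ and $0<a_{j\pm1}<a_j$. The rays $\mathcal R_j$ and $\mathcal R_{j+1}$ cover the axis. Since $f\ge\bar f$ on every search ray, $f\ge\bar f$ on the axis.

Fix a norm on affine functions and let $\varepsilon_K=\beta_K+\|\ell_{j-1}^K\|$. By (21), $\|\ell_i^K\|=O(\varepsilon_K)$ for each fixed $i$. We may assume that $\ell_{j-1}^K/\varepsilon_K$ converges to an affine function $\ell$. For fixed $i\ge1$,

$$f(x_{K+i})-\bar f=a_iz_i^K+o(\varepsilon_K).\tag{24}$$

Indeed, the lower bound follows from $f(p_i^K,0)\ge\bar f$ and the mean value theorem. For the upper bound, the point $(p_i,\ell_{i-1}^K(p_i))$ lies, for large $K$, on the ray over which $x_{K+i}$ minimizes $f$, and its height is $z_i^K+o(\varepsilon_K)$.

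We have $f(x_{K+j-1})\ge f(x_{K+j})\ge\bar f$. Moreover, $(p_{j+1},\ell_{j-1}^K(p_{j+1}))$ lies on the ray over which $x_{K+j}$ minimizes $f$. Dividing by $\varepsilon_K$ and using (24), we obtain

$$a_{j\pm1}\,\ell(p_{j\pm1})\ge a_j\,\ell(p_j)\ge0.$$

Thus $\ell(p_{j\pm1})\ge\ell(p_j)$, and the affine function $\ell$ is constant. Since $a_{j\pm1}<a_j$, it is zero. Therefore $\beta_K/\varepsilon_K\to1$ and

$$z_{j+1}^K/\varepsilon_K\to\delta_j(p_{j+1}-p_j)<0.$$

By (24), $f(x_{K+j+1})<\bar f$ for large $K$, which is impossible. •

*Claim 2. No index $n\ge4$ is a crossing.*

Let $n\ge2$ be a crossing. After reflections, $p_{n-1}<p_n$ and $a_{n-1}<0<a_n$, so $\delta_{n-1}>0$ by (23). For $0\le i\le n-2$ put

$$h_i=\sum_{l=i+1}^{n-1}\delta_l(p_n-p_l)=\lim_K\frac{z_n^K-\ell_i^K(p_n^K)}{\beta_K}.$$

If $h_i>0$ then, for large $K$,

$$f\big(p_n^K,\ell_i^K(p_n^K)\big)<f(x_{K+n})\le f(x_{K+i+1}).$$

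The point on the left cannot lie on the search ray of index $K+i$, and so $p_n$ is not an interior point of $\mathcal R_i$. Consequently,

$$h_i>0\ \text{ and }\ p_{i+1}\le p_n\quad\Longrightarrow\quad p_{i+1}<p_i\le p_n.\tag{25}$$

For $i=n-2$ this shows that $n-1$ is a turn. Thus every crossing of index at least 2 is preceded by a turn.

Now let $n\ge4$. Since $n-1$ is a turn, $a_{n-2}<0$ and $|\delta_{n-2}|<\delta_{n-1}$. Together with $0\le p_n-p_{n-2}<p_n-p_{n-1}$, this gives $h_{n-3}>0$. By (25), $p_{n-2}<p_{n-3}\le p_n$, so $n-2$ is not a turn. By Claim 1 it is not a rise either. It is therefore a crossing, and $a_{n-3}>0$.

Then $\delta_{n-3}>0$ by (23), and $h_{n-4}\ge h_{n-3}>0$. A last application of (25) gives $p_{n-3}<p_{n-4}$. So $n-3$ is not a turn, although it precedes the crossing $n-2$. This is a contradiction. •

By the two claims, the indices are eventually all turns or eventually all rises. In both cases the bounded sequence $a_j$ is eventually monotone, and $a_{j+1}-a_j\to0$. Since $\inf|a_j|>0$, equation (22) gives $|\delta_{j+1}/\delta_j|\to\infty$. This contradicts (21) and proves Theorem 2. ∎

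## References

[1] Dai, Y.-H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**(3), 693–701 (2002)

[2] Dai, Y.-H.: A perfect example for the BFGS method. Math. Program. **138**, 501–530 (2013)

[3] Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)

[4] Dixon, L.C.W.: Quasi-Newton algorithms generate identical points. Math. Program. **2**, 383–387 (1972)

[5] Mascarenhas, W.F.: The BFGS method with exact line searches fails for non-convex objective functions. Math. Program. **99**, 49–61 (2004)

[6] Mascarenhas, W.F.: On the divergence of line search methods. Comput. Appl. Math. **26**(1), 129–169 (2007)

[7] Mascarenhas, W.F.: The divergence of the BFGS and Gauss Newton methods. Math. Program. **147**, 253–276 (2014)

[8] Perron, O.: Über Stabilität und asymptotisches Verhalten der Lösungen eines Systems endlicher Differenzengleichungen. J. Reine Angew. Math. **161**, 41–64 (1929)

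[9] Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: Griffiths, D.F. (ed.), Numerical Analysis, Lecture Notes in Mathematics 1066, Springer, Berlin, 1984, pp. 122–141

[10] Powell, M.J.D.: On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables. Math. Program. Ser. B **87**, 281–301 (2000)
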